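# Network Inference using Restricted Directed Information: A Proof by Conditional Means

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that the variables of a network evolve as a stationary first-order Markov process, with noise at all, some or none of the nodes. Rahimzamani and Kannan showed that restricted directed information (RDI) recovers the causality graph under an explicit non-degeneracy condition, and that no method can recover it when the condition fails. They gave separate proofs for deterministic linear Gaussian systems, noisy linear Gaussian systems and deterministic finite-alphabet systems. We obtain all three theorems, with their converses, from one identity between conditional means. The proof evaluates no entropy and does not distinguish noisy nodes from noiseless ones.**

## I. Introduction

Time-series measurements are often the only evidence of which variables in a network act on which others. Granger's approach [1] asks whether the past of one variable improves the prediction of another. Directed information graphs [2] and causation entropy [3] carry this idea over to non-linear systems. Their guarantees assume positivity in [2], and a continuous distribution together with faithfulness in [3]. These assumptions can fail when a system is partly or wholly deterministic.

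Rahimzamani and Kannan [4] studied that regime using restricted directed information, which looks back a single time step. Their main result [4, Theorems III.1, III.3 and IV.1] is a dichotomy: either an explicit condition holds and RDI returns the causality graph, or the observations do not determine the graph. Their proof, the only one we know of, has three branches:

- Deterministic linear systems are treated through the conditional information of a continuous variable about itself, followed by a passage from functional to linear dependence.
- Noisy linear systems are treated through Gaussian differential entropies and estimation errors. These entropies need not be finite at a noiseless node.
- Finite-alphabet systems are treated through discrete entropies.

Here we replace the three branches by one observation. The transition function of a node is the conditional mean of its next value. If an RDI term vanishes, one variable can be dropped from that conditional mean. The result is itself a transition function, which generates the same data without the edge in question. The step that proves recovery therefore also constructs the competing system for the converse (see Lemma III.2).

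The ingredients are standard. Peters, Mooij, Janzing and Schölkopf [5] use conditional means to characterize causal minimality in additive noise models whose noise has positive density. Wang and Wang [6] show that the variables which remain informative about a response given all the others form the intersection of its Markov boundaries. This is a close relative of the equivalence (i)⇔(iii) in our lemma. Proving the converse by exchanging a transition function is the method of [4]. Our contribution is the single short argument covering all the degenerate models of [4]. No result of [2]–[6] is used in it.

## II. Assumptions, Definitions and Notations

A system is a stationary process $\underline X(t)=(X_1(t),\dots,X_m(t))^T$, $t\ge 0$, together with a transition function $g=(g_1,\dots,g_m)^T$ such that

$$\underline X(t)=g(\underline X(t-1))+\underline N(t). \tag{1}$$

The noise $\underline N(t)$ is independent of the earlier states. As in [4], there are two classes of systems.

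- **Linear systems.** Here $g(\underline x)=A\underline x$, $\underline X(0)\sim\mathcal N(0,\Sigma_X)$ and $\underline N(t)\sim\mathcal N(0,\Sigma_N)$, with $\Sigma_N$ diagonal. Both covariances may be singular. The deterministic case is $\Sigma_N=0$.
- **Finite-alphabet systems.** Here each node has a finite alphabet, $g$ is any map of the state space to itself, $\underline N=0$, and $\underline X(0)$ has any stationary distribution. We label the symbols by distinct real numbers, which affects no information quantity.

We write $\underline X$ for $\underline X(0)$, $X_i$ for its $i$th coordinate, and $\underline X_{-i}$ for the vector of its other coordinates. Equalities between random variables hold almost surely.

*Causality graph and ambiguity:*

The causality graph $G_C$ has the edge $(i,j)$ when $g_j$ depends on its $i$th argument. For a linear system this means $A_{j,i}\neq0$.

Two systems in the same class are *equivalent* if their processes have the same law. A system is *ambiguous* if it is equivalent to one with a different causality graph. In that case any inference method, given any number of independent runs of any length, has the same output distribution on both systems. It therefore errs with probability at least $1/2$ on one of them. This is the sense in which no method can recover $G_C$.

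*Restricted directed information:*

The graph $G_{RDI}$ has the edge $(i,j)$ when

$$RDI_{ij}:=I\big(X_i;\,X_j(1)\mid \underline X_{-i}\big)>0. \tag{2}$$

For $i\ne j$, stationarity makes this the conditional RDI of [4]. Self-loops are disregarded there. Our arguments treat one pair at a time and also apply to $i=j$, so loops may be either counted or disregarded throughout.

Conditional mutual information has its general definition, with values in $[0,\infty]$. We need only one of its properties [7]: $I(U;V\mid Z)=0$ if and only if $U$ and $V$ are conditionally independent given $Z$.

Section III proves the common lemma and the theorem for linear systems. Section IV treats finite alphabets. Section V contains remarks that the proofs do not need.

## III. Linear Systems

**Definition III.1** ([4]). *A linear system has* Property A *if, for every edge $(i,j)$ of $G_C$,*

$$\underline u^T\Sigma_X\underline u\neq0\quad\text{for all }\underline u\in\mathbb R^m\text{ with }u_i\neq0. \tag{3}$$

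The next statement comprises Theorems III.1 and III.3 of [4].

**Theorem III.1.** *Consider a linear system with noise at any subset of its nodes, possibly the empty one.*

(a) *Under Property A, $G_{RDI}=G_C$.*

(b) *Without Property A, the system is ambiguous.*

We first recall a textbook fact, which is our only use of Gaussianity.

**Proposition III.1.** *If $(Y,\underline Z)$ is a zero-mean Gaussian vector, possibly singular, then $\mathbb E[Y\mid\underline Z]$ is a linear function of $\underline Z$.*

*Proof.* Let $\underline b^T\underline Z$ be the orthogonal projection of $Y$ in $L^2$ onto the span of the coordinates of $\underline Z$. The residual $Y-\underline b^T\underline Z$ is jointly Gaussian with $\underline Z$ and uncorrelated with it, hence independent of it. Its conditional mean is therefore zero. □

The following lemma holds for both classes. Call a function *admissible at node $j$* if it is linear (in the linear class) or takes values in the alphabet of node $j$ (in the finite-alphabet class).

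**Lemma III.2.** *For a system in either class and any pair $(i,j)$, the following are equivalent.*

(i) *$RDI_{ij}=0$.*

(ii) *$g_j(\underline X)=h(\underline X_{-i})$ for some $h$ admissible at node $j$.*

(iii) *Some equivalent system does not have the edge $(i,j)$.*

*Proof.* (i)⇒(ii). Put $Y=X_j(1)$. Then

$$g_j(\underline X)=\mathbb E[Y\mid\underline X]=\mathbb E[Y\mid\underline X_{-i}]=:h(\underline X_{-i}). \tag{4}$$

The first equality holds because the noise has mean zero and is independent of $\underline X$. The second follows from the conditional independence in (i). In the linear class, $h$ can be taken linear by Proposition III.1. In the finite-alphabet class, (4) puts the value of $h$ in the alphabet at every argument of positive probability, and we assign it any symbol elsewhere.

(ii)⇒(iii). Replace $g_j(\underline x)$ by $h(\underline x_{-i})$, keeping the initial state, the noise and the other transition functions. This leaves no edge $(i,j)$. By stationarity, $g_j(\underline X(t))=h(\underline X_{-i}(t))$ for every $t$. By induction on $t$, the new trajectory is almost surely the old one. The new system is thus stationary, in the same class, and equivalent.

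(iii)⇒(i). Since $RDI_{ij}$ depends only on the law of the process, we may compute it in the equivalent system. There $X_j(1)$ is a function of $\underline X_{-i}$ plus noise independent of $\underline X$. It is therefore conditionally independent of $X_i$ given $\underline X_{-i}$. □

*Proof of Theorem III.1.* Fix an edge $(i,j)$, and let $L$ be the linear span of the random variables $X_k$, $k\neq i$. Then

$$\text{(3) fails}\iff X_i\in L\iff g_j(\underline X)\in L. \tag{5}$$

The first equivalence holds because $\underline u^T\Sigma_X\underline u=\mathbb E[(\underline u^T\underline X)^2]$. The second holds because $g_j(\underline X)-A_{j,i}X_i\in L$ and $A_{j,i}\neq0$. The last condition in (5) is (ii). So Property A says exactly that no edge satisfies (ii).

(a) Every edge violates (ii), so its RDI is positive. Every non-edge satisfies (iii), witnessed by the system itself, so its RDI is zero.

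(b) Some edge satisfies (ii). By (iii), it is absent from an equivalent system. □

## IV. Non-linear Systems

**Definition IV.1** ([4]). *A finite-alphabet system has* Property B *if $H(g_j(\underline X)\mid\underline X_{-i})>0$ for every edge $(i,j)$ of $G_C$.*

The next statement is Theorem IV.1 of [4].

**Theorem IV.1.** *Consider a deterministic finite-alphabet system with any stationary distribution.*

(a) *Under Property B, $G_{RDI}=G_C$.*

(b) *Without Property B, the system is ambiguous.*

*Proof.* For finite-valued variables, $H(U\mid Z)=0$ exactly when $U$ is almost surely a function of $Z$. So Property B also says that no edge satisfies (ii) of Lemma III.2. If it holds, edges violate (ii) and non-edges satisfy (iii), which gives (a). If it fails, some edge satisfies (ii) and hence (iii), which gives (b). □

## V. Remarks

*The RDI graph when the properties fail:* The equivalence (i)⇔(iii) assumes neither Property A nor Property B. It shows that $G_{RDI}$ is always the intersection of the causality graphs of all equivalent systems. Even for an ambiguous system, RDI returns precisely the edges that the law of the data forces.

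*Stable systems:* Theorem III.1 has no stability hypothesis, but part (b) also holds if both systems are required to have spectral radius below one. Let $S$ be the range of $\Sigma_X$, and suppose that (3) fails at an edge $(i,j)$. Then some $\underline u\in\ker\Sigma_X=S^\perp$ has $u_i\ne0$, so the unit vector $e_i$ is not in $S$. Choose a projection $P$ onto $S$, not necessarily orthogonal, with $Pe_i=0$.

The matrix $AP$ has zero $i$th column. It generates the same trajectory as $A$, because $\underline X(t)\in S$. The stationarity equation $\Sigma_X=A\Sigma_XA^T+\Sigma_N$ gives $AS\subseteq S$. Hence $(AP)^t=A^tP$ for $t\ge1$, and $AP$ is stable whenever $A$ is.

*The Gaussian assumption:* It cannot simply be omitted. Take $g(x_1,x_2)=(-x_2,x_1)$, with $\underline X$ uniform on the orbit

$$(1,2),\quad(-2,1),\quad(-1,-2),\quad(2,-1).$$

The process is stationary and $\Sigma_X=\tfrac52I$, so (3) holds at both edges. However, each coordinate determines the other, so $G_{RDI}$ is empty.
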